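# Which One-Shot Bounds Survive Beyond Countable Alphabets? A Dichotomy for Information Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an information-spectrum inequality that holds on finite alphabets must hold on all standard Borel alphabets. Each quantity in the inequality may involve any number of finite-valued variables and at most two others, and these pairs form a graph. Every such inequality extends if the graph is a forest, and some inequality fails if it has a cycle. The second half uses the disproof of the Aldous–Lyons conjecture. The first half is out of reach of increasingly fine quantization, which preserves a family of conditional self-informations for all sources if and only if the conditioning is acyclic. As an example, we give a one-shot converse for reversible random number generation that holds on countable alphabets and is false on the unit interval.

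## I. Introduction

The information-spectrum approach of Han and Verdú [2] expresses performance through the distribution of information densities. Yang, Honold, and Zhang [1] defined these densities on general alphabets and used quantization to carry over the one-shot bounds for separate random number generation. They proposed this as a mechanical method for passing from finite to general alphabets. Their proposal raises two questions.

1) For which bounds does quantization work? In the example of [1], the sources can be quantized first and the side information afterwards. No such order exists if a bound contains both $P_{X|Y}$ and $P_{Y|X}$, as happens in data exchange [6].

2) Where quantization does not work, is the finite-alphabet bound nevertheless true?

Theorem II.6 answers the first question for conditional self-informations. Increasingly fine quantization works for every source exactly when the conditioning has no directed cycle. In particular, it can fail for two variables.

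Our main result, Theorem II.5, answers the second question for spectrum inequalities whose quantities involve at most two general variables each. All such inequalities extend if and only if these pairs form a forest. On a cycle, there is an inequality valid on all countable alphabets that fails for real-valued variables, even though each of them determines the others up to finitely many possibilities. Section III gives an explicit operational failure, involving three general variables at once.

Earlier transfer results include the quantization theorem for mutual information [3] and Chan's theorem [4] on entropy inequalities for variables with a joint density. Li and Anantharam [5] proved many one-shot achievability bounds directly on general alphabets. Our concern is a whole class of inequalities, with singular joint laws allowed.

The closest predecessor of our positive result is the approximation of unimodular trees by finite graphs [7], [8]. It corresponds to two variables whose conditional laws are uniform on finite sets. We combine its matching idea with the sampling of dense graph limits [9], and with a spreading of weights that comes from the Maharam extension [10] and from embezzlement [11].

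The negative half of Theorem II.5 is a reduction to the theorem of Bowen, Chapman, Lubotzky, and Vidick [12], [13], whose work was applied to quantum capacity in [17]. Tilings and groups were encoded by random variables in [15], [16]. Those three papers concern decidability, whereas we compare alphabets.

We use the following notation. All alphabets are standard Borel spaces, logarithms are binary, and $[m]=\{1,\dots,m\}$. The $\ell_1$ norm is $\|\cdot\|$, and $\mathrm d$ is the statistical distance. For random elements $X_1,\dots,X_m$ and disjoint $A,B\subseteq[m]$, put
$$p_{A|B}:=P_{X_A|X_B}(\{X_A\}),\qquad p_i:=P_{X_i}(\{X_i\}).$$
These random variables may be zero. The quantities $T^i_X$ of [1] are the reciprocals of such conditional probabilities.

Let $f_{ij}\in[0,\infty]$ be the likelihood ratio of $P_{X_iX_j}$ to $P_{X_i}P_{X_j}$, with $f_{ij}=\infty$ on the singular part. As in [1], $[0,\infty]$ is metrized through $x\mapsto x/(1+x)$. We also regard these quantities as functions on the alphabets.

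## II. The Resampling Approach

This section states the general results. We begin with the three devices that replace quantization.

**Trick II.1 (Resampling).** Keep the large atoms of an alphabet, and replace the rest by a weighted random sample. By the law of large numbers, this reproduces the absolutely continuous part of a joint law.

**Trick II.2 (Matching with heights).** Independent samples miss the singular part, so we rebuild it by a matching. On finite alphabets $p_ip_{j|i}=p_jp_{i|j}$, which prescribes the ratio of the weights of two matched letters. We spread the weights evenly over a long geometric range. Each required ratio is then available except near the ends of the range.

**Trick II.3 (Gluing).** Record the whole spectrum, up to a small error, in one finite label. Models of different pairs can be joined conditionally on this label, provided that the pairs form no cycle.

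**Definition II.4.** A *source* is a tuple $(S,X_1,\dots,X_m)$ in which $S$ has a finite alphabet $\mathcal S$. It is *finite* or *countable* if the alphabets of all $X_i$ are. Put $\pi_i:=P_{S|X_i}$ and $\pi_{ij}:=P_{S|X_iX_j}$. For a simple graph $G$ on $[m]$, the *$G$-spectrum* is the law of
$$\Sigma_G:=\Big(S,\ (p_i,\pi_i)_{i\in[m]},\ (p_{i|j},p_{j|i},f_{ij},\pi_{ij})_{ij\in G}\Big),$$
which takes values in a compact metric space. A *$G$-bound* is an inequality $\mathrm E\,F(\Sigma_G)\ge0$, where $\mathcal S$ is fixed and $F$ is bounded and upper semicontinuous.

The variable $S$ collects everything finite-valued, such as messages and extractor outputs. For a function $S'$ of $S$, we write $\pi_i(S')$ and $\pi_{ij}(S')$ for the posterior probabilities of its realized value. By Bayes' rule (Proposition V.1), $\Sigma_G$ also determines the conditional probabilities that involve parts of $S$.

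**Theorem II.5.** *Let $G$ be a graph on $[m]$.*

*1) Suppose that $G$ is a forest. Then the $G$-spectrum of every source is a weak limit of $G$-spectra of finite sources with the same $\mathcal S$. Hence every $G$-bound valid for all finite sources is valid for all sources. The finite sources can be chosen so that, for every edge $ij$, their conditional entropies and mutual informations converge in $[0,\infty]$ to*
$$H(X_i|X_j):=\mathrm E\log(1/p_{i|j}),\qquad I(X_i;X_j)=\mathrm E\log f_{ij}.$$

*2) Suppose that $G$ has a cycle. Then some $G$-bound with continuous $F$ holds for all countable sources and fails for a source with all $X_i$ in $[0,1]$. In this source, each pair $(S,X_i)$ determines the whole tuple.*

The proof is in Section IV. The finite sources of part 1 are not functions of the original source. The theorem therefore transfers inequalities, such as converse bounds, and does not transfer the existence of codes.

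We next determine the scope of quantization. A sequence of finite quantizers of $X_i$ is *exhaustive* if every Borel set differs from a union of cells by a set of probability $o(1)$. Let $\mathcal T$ be a family of pairs $(A,B)$ of disjoint subsets of $[m]$. Its *conditioning digraph* has an arc $i\to j$ whenever $i\in A$ and $j\in B$ for some $(A,B)\in\mathcal T$.

**Theorem II.6.** *1) If the conditioning digraph is acyclic, then every $(X_1,\dots,X_m)$ has exhaustive quantizers under which all $p_{A|B}$, $(A,B)\in\mathcal T$, converge in probability to their unquantized values.*

*2) If it has a directed cycle, possibly of length two, then for some $(X_1,\dots,X_m)$ no exhaustive quantizers give even convergence in distribution to these values.*

*Proof.* 1) For each alphabet, fix nested finite partitions that generate its Borel sets. Quantize the variables one at a time, in an order compatible with the arcs, and consider the turn of $X_j$.

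If $j\in B$, then $X_A$ is already finite, and $p_{A|B}$ converges under refinement by martingale convergence. If $j\in A$, then the cells shrink to points, and their conditional probabilities decrease to $p_{A|B}$. So a partition of level at least $n$ can be chosen that changes no term by more than $1/n$, outside an event of probability $1/n$. Add the $m$ errors and let $n\to\infty$.

2) Let $1\to2\to\dots\to k\to1$ be a shortest cycle, and make all other variables constant. This cycle has no chord, so the terms include $p_{1|2},\dots,p_{k-1|k},p_{k|1}$.

Let $\Gamma$ be the free group on $a,b$. It acts by shifts on $\Omega=\{0,1\}^\Gamma$ with the fair product measure $\mu$. Take $\omega\sim\mu$ and an independent $g$ uniform on $\{1,a,b\}$, and put
$$X_1=\omega,\qquad X_2=\dots=X_k=g\omega.$$
Then $p_{1|2}=p_{k|1}=1/3$, and the other terms on the cycle equal $1$. The variable $g$ is independent of each $X_i$ and is almost surely a function of $(X_1,X_2)$.

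Suppose that exhaustive quantizers $q_i$ reproduce these values in the limit. For sequences of quantizers of $\Omega$, write $q\preceq q'$ if $q(\omega)$ can be guessed from $q'(\omega)$ with error $o(1)$. This relation is transitive and is preserved by shifts.

By exhaustiveness, $P(g\mid q_1(X_1),q_2(X_2))\to1$ in probability. Bayes' rule then gives
$$P(q_1(X_1)\mid q_2(X_2),g)\to1.$$
By Proposition V.4, $q_1\preceq q_2\circ g$ for each value of $g$. In the same way $q_k\circ g\preceq q_1$, and the remaining terms give $q_2\preceq q_k$. Thus
$$q_1\preceq q_2\circ g\preceq q_k\circ g\preceq q_1\qquad(g=1,a,b).$$
It follows that $q:=q_2$ and $q\circ g$ can each be guessed from the other.

We finish with an argument familiar from weakly compact actions [19]. Consider the unit vector
$$\eta=\sum_C\mu(C)^{-1/2}1_{C\times C}\in L^2(\Omega\times\Omega),$$
where $C$ runs over the cells of $q$. Its mean $\sum_C\mu(C)^{3/2}$ tends to $0$, since $\mu$ has no atoms and $q$ is exhaustive. Under the diagonal action,
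$$\langle\eta,\eta\circ g\rangle=\mathrm E\sqrt{P(q\mid q\circ g)\,P(q\circ g\mid q)}\to1 .$$
However, $\Gamma$ is torsion-free, so it permutes the nonconstant Walsh functions freely. The mean-zero subspace is therefore a multiple of the regular representation, which has no almost invariant unit vectors [18]. This is a contradiction. ∎

The two positive results can be combined.

**Corollary II.7.** *Let $J$ be the set of vertices on, or reachable from, a directed cycle of the conditioning digraph. Suppose that $|(A\cup B)\cap J|\le2$ for all $(A,B)\in\mathcal T$, and that the two-element sets among these form a forest. Then the joint law of $(p_{A|B})_{(A,B)\in\mathcal T}$ is always a weak limit of such laws on finite alphabets.*

*Proof.* No arc leaves $J$. So we can quantize the variables outside $J$ as in Theorem II.6 and collect them in $S$. Let $S_B$ be the part of $S$ indexed by $B$, and put $\pi_\varnothing=P_S$. By Proposition V.1,
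$$p_{A|B}=p_{A\cap J|B\cap J}\,\frac{\pi_{(A\cup B)\cap J}(S_{A\cup B})}{\pi_{B\cap J}(S_B)}.$$
The first factor is $1$, $p_i$, $p_{i|j}$, or $p_ip_{j|i}$, and the denominator is almost surely positive. Apply Theorem II.5 and the continuous mapping theorem. ∎

## III. An Example: Reversible Random Number Generation with a Hidden Length

Let $X$ be a source letter, $W$ a seed, and $N$ a request uniform on $\{0,\dots,n-1\}$, all independent. An extractor computes
$$(K,Y)=\varphi(X,W,N),$$
where $K\in\{0,1\}^N$ is the output and $Y$ is a residue kept for later use. We make three demands.

- The letter should be recoverable. Let $\epsilon_1$ be the infimum of the error probability in guessing $X$ from $(K,Y,W,N)$.
- The output should be uniform and the residue fresh. Let $\epsilon_2:=\mathrm d(P_{NKWY},P_N\mathrm U_{K|N}P_WP_Y)$, where $\mathrm U_{K|N}$ is uniform on $\{0,1\}^N$.
- A tester who sees the letter and the residue should not learn the request. Let $\epsilon_3:=\mathrm d(P_{NXY},P_NP_{XY})$.

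**Theorem III.1.** *1) If $X$ and $Y$ have countable alphabets, or if $W$ has a finite alphabet, then*
$$8\epsilon_1+8\epsilon_2+\epsilon_3\ge1-1/n.\tag{1}$$

*2) With $X,W,Y$ in $[0,1)$, one can have $\epsilon_1=\epsilon_2=\epsilon_3=0$ for every $n$.*

*Proof.* 1) Let $\theta:=P_{X|KYWN}(\{X\})$. By Proposition V.4, it suffices to prove
$$4\,\mathrm E(1-\theta)+8\epsilon_2+\epsilon_3\ge1-1/n.\tag{2}$$

First let $X$ and $Y$ be countable. Put $R:=P_{KY|WN}(K,Y|W,N)$ and $\rho:=2^{-N}P_Y(Y)/R$. Then $\theta=P_X(X)/R$ and $\mathrm E|\rho-1|\le2\epsilon_2$. By Markov's inequality,
$$|\rho-1|+(1-\theta)<1/4$$
outside an event of probability at most $4\,\mathrm E(1-\theta)+8\epsilon_2$. This inequality implies $3/4<\rho/\theta<4/3$, and then $N$ is the integer nearest to
$$\log\frac{P_Y(Y)}{P_X(X)}=N+\log\frac{\rho}{\theta}.$$
No guess of $N$ from $(X,Y)$ succeeds with probability above $1/n+\epsilon_3$. This proves (2).

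Now let $W$ be finite. Apply Theorem II.5 to a single edge, with $S=(N,W,K)$, $X_1=X$, and $X_2=Y$. In the approximating finite sources, the $(N,W)$-marginal of $\pi_1$ tends to $P_NP_W$, and
$$P(K,Y\mid X,W,N)=p_{2|1}\,\pi_{12}(S)/\pi_1(N,W)\to1$$
in probability. Each of them is therefore within statistical distance $o(1)$ of an actual finite extractor, which satisfies (2).

The quantities $\epsilon_2$ and $\epsilon_3$ are means of continuous functions of $\pi_2$ and $\pi_{12}$. Also $\theta=p_{1|2}\pi_{12}(S)/\pi_2(S)$ is bounded, and is almost surely continuous as a function of the spectrum. By Proposition V.2, the $o(1)$ corrections do not affect the limits of these means. So (2) passes to the limit.

2) Let $X$ and $W$ be uniform on $[0,1)$. Let $K$ be the first $N$ binary digits of $X$, and put
$$Y=2^NX+W\bmod1.$$
Then $(K,Y,W,N)$ determines $X$, and $K$ is uniform given $(N,W)$. The residue $Y$ is uniform given $(N,K,W)$, and also given $(N,X)$. ∎

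**Remark III.2.** On countable alphabets, the tester reads the request from the drop in self-information. On the unit interval both self-informations are infinite, and the continuous seed hides their difference. Infinite systems are known to make embezzlement exact [20], but finite systems can approximate that task [11]. Here, by (1), countable alphabets cannot even approach the performance of the real-valued extractor when $n\ge2$.

## IV. The Proof of Theorem II.5

### A. Forests

Fix a small $\epsilon>0$. Constants in $O(\cdot)$ depend only on $m$ and $|\mathcal S|$.

*Step 1: Labels and parameters.* Partition the range of each coordinate of $\Sigma_G$ into finitely many cells of diameter at most $\epsilon$. Let $T$ record $S$ and the cells of all other coordinates.

For each edge $ij$, define a finite label $L=L(X_i,X_j)$. It records the cells of $p_{i|j},p_{j|i},f_{ij},\pi_{ij}$. It also records the cell of $P_{T|X_iX_j}$ in a finite partition of $\ell_1$-diameter at most $\epsilon$. Thus, almost surely,
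$$\|P_{T|L}-P_{T|X_iX_j}\|\le\epsilon.\tag{3}$$

Let $t\ge1$ bound the number of labels on every edge, and put $\kappa=1-\epsilon$. Choose an integer $r$ with $t(r+1)\kappa^r\le\epsilon$, and put $k=\lceil r/\epsilon\rceil$. Choose $\delta\in(0,\epsilon]$ so that, on every edge, the sets
$$D:=\{f_{ij}\le1/\delta,\ \ p_i,p_j\notin(0,\delta)\},\qquad Z:=\{f_{ij}=\infty\}$$
satisfy $P(D\cup Z)\ge1-\epsilon$.

A last parameter $\rho$ will tend to $0$ with the others fixed. Terms $o(1)$ in this subsection tend to $0$ in probability as $\rho\to0$.

*Step 2: New alphabets.* A new letter $u$ for vertex $i$ has an *origin* $\bar u$ in the old alphabet and a *weight* $w_u$. Each atom of probability at least $\delta$ gives one letter, with that probability as its weight.

Let $\ell=P\{p_i<\delta\}$. For each *height* $h\in[k]$, add $\lfloor\ell/(k\rho\kappa^h)\rfloor$ letters of weight $\rho\kappa^h$. Draw their origins independently from $P_{X_i}$ conditioned on $\{p_i<\delta\}$. Different vertices use independent samples. The total weight at each vertex is at most $1$.

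For any measurable $g$ with $|g|\le1$, bounding the bias and the variance gives
$$\mathrm E\Big|\sum_{u\text{ of height }h}w_ug(\bar u)-\frac1k\mathrm E[g(X_i);p_i<\delta]\Big|\le\rho+\sqrt\rho.\tag{4}$$
In particular, $\sum_uw_ug(\bar u)\to\mathrm E\,g(X_i)$ in mean, uniformly in $g$.

Fix an edge $ij$, and write $u$ and $v$ for letters of $i$ and $j$. We will give each pair a mass $\nu(u,v)$ and a single label.

*Step 3: The absolutely continuous part.* If $(\bar u,\bar v)\in D$, call the pair *regular*. Give it mass $w_uw_vf_{ij}(\bar u,\bar v)$ and label $L(\bar u,\bar v)$. Almost surely, the origins of regular pairs of positive mass avoid any given $P_{X_iX_j}$-null set.

Let $\nu^D(l,u)$ be the regular mass with label $l$ at $u$. Since $f_{ij}1_D$ is bounded, we may apply (4) to the sample of $j$ with $\bar u$ fixed. This gives
$$\sum_{l,u}\big|\nu^D(l,u)-w_uP(D,L=l\mid X_i=\bar u)\big|=o(1).\tag{5}$$

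*Step 4: The singular part.* By Proposition V.1, $p_i=p_j=0$ almost surely on $Z$. Divide $Z$ into classes $e=(l,a,b)$, where $l$ is the label and
$$a=\min\{r,\lceil\log_\kappa p_{j|i}\rceil\},\qquad b=\min\{r,\lceil\log_\kappa p_{i|j}\rceil\}.$$
Here $\log_\kappa0=\infty$. Throughout the class,
$$|\kappa^b-p_{i|j}|\le\epsilon,\qquad\kappa^b\ge\kappa\,p_{i|j},\tag{6}$$
and the same holds for $a$ and $p_{j|i}$.

Give each sampled letter $u$ exactly $\lfloor P(e|\bar u)/\kappa^a\rfloor$ *stubs* of class $e$, each of mass $w_u\kappa^a$. Do the same at each $v$, with $b$ in place of $a$. A letter has at most $\kappa^{-r}$ stubs, and their total mass is at most its weight.

This rounding loses at most $2\epsilon w_u$ at $u$. Indeed, if $a<r$, then the class $e$ given $\bar u$ consists of atoms with probabilities in $[\kappa^a,\kappa^{a-1})$, so at most a fraction $\epsilon$ of it is lost. The classes with $a=r$ together lose at most $t(r+1)\kappa^rw_u$.

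A stub of class $e$ and mass $\rho\kappa^s$ has *kind* $(e,s)$. Match stubs of $i$ with stubs of $j$ of the same kind, never joining a pair $(u,v)$ twice, until no further match is possible. A matched pair receives the common mass and label of its two stubs.

Suppose that a stub at $u$ stays unmatched. Then all unmatched opposite stubs of its kind belong to the at most $\kappa^{-r}$ letters joined to $u$. Their mass is at most $\rho\kappa^{-r}$. So, for each of the boundedly many kinds, the matched mass is the smaller of the two supplies, up to $o(1)$.

If $r<s\le k$, both heights $s-a$ and $s-b$ lie in $[k]$. By (4), both supplies of kind $(e,s)$ equal $P(e)/k+o(1)$ before rounding. The total matched mass is therefore at least
$$(1-r/k)P(Z)-4\epsilon-o(1)\ge P(Z)-5\epsilon-o(1).$$

Let $\nu^Z(l,u)$ be the matched mass with label $l$ at $u$. It is at most $w_uP(Z,L=l\mid\bar u)$, and these upper bounds sum to $P(Z)+o(1)$. Hence
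$$\sum_{l,u}\big|\nu^Z(l,u)-w_uP(Z,L=l\mid\bar u)\big|\le5\epsilon+o(1).\tag{7}$$

If a matched pair is also regular, discard its regular mass and label. That mass is at most $\rho/(\delta\kappa^r)$ times the matched mass, so the total discarded is $o(1)$.

*Step 5: Gluing.* With $l$ the label of $(u,v)$, define
$$\nu_{ij}(\tau,u,v):=\nu(u,v)P(T=\tau\mid L=l),$$
$$\lambda_i(\tau,u):=w_uP(T=\tau\mid X_i=\bar u).$$
By (3), (5), (7), and the choice of $\delta$, the $(\tau,u)$-marginal of $\nu_{ij}$ is within $7\epsilon+o(1)$ of $\lambda_i$. The same holds at $j$. By (4), the $\tau$-marginal of $\lambda_i$ is within $o(1)$ of $P_T$.

Fix a small $\rho$ and a sample for which all the $o(1)$ terms, including those of Step 7, are at most $\epsilon$. Proposition V.3 gives a law $Q$ of $(T,X_1',\dots,X_m')$. Its marginals are within $O(\epsilon)$ of the $\lambda_i$ and $\nu_{ij}$, and are at most $c=1+O(\epsilon)$ times these measures. Reading $S$ from $T$, we obtain a finite source.

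*Step 6: The spectrum.* Define nominal coordinates by
$$\hat p_i=w_u,\qquad\hat p_{i|j}=\frac{\nu(u,v)}{w_v},\qquad\hat f_{ij}=\frac{\nu(u,v)}{w_uw_v},$$
$$\hat\pi_i=\pi_i(\bar u),\qquad\hat\pi_{ij}=P_{S|L=l}.$$
On the support of $Q$, and for small $\rho$, each is within $O(\epsilon)$ of the cell named by $T$. For $\hat p_i$, $\hat\pi_i$, and $\hat\pi_{ij}$ this follows from the definitions. For the other two there are two cases.

- On a regular pair, $\hat f_{ij}=f_{ij}$ and $\hat p_{i|j}=f_{ij}w_u$, whereas $p_{i|j}=f_{ij}p_i$ by Proposition V.1. If $u$ is a retained atom, the last two agree. Otherwise $p_{i|j}=0$ and $\hat p_{i|j}\le\rho/\delta$.
- On a matched pair, $\hat p_{i|j}=\kappa^b$, so (6) applies. Moreover $\hat f_{ij}\ge\kappa^r/\rho$, while $f_{ij}=\infty$ on the class.

The actual coordinates are ratios of marginals of $Q$. The nominal ones are the same ratios of marginals of the $\lambda_i$ and $\nu_{ij}$. By Proposition V.2, they differ by $O(\sqrt\epsilon)$ outside a set of probability $O(\sqrt\epsilon)$. The law of $T$ has changed by only $O(\epsilon)$.

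Hence the spectra converge weakly as $\epsilon\to0$. The assertion about $G$-bounds follows from the Portmanteau theorem.

*Step 7: Entropies.* By Fatou's lemma, the lower limits are at least $H(X_i|X_j)$ and $I(X_i;X_j)$. For the latter we also use $P\{f_{ij}\le x\}\le x$, which makes the negative parts of $\log f_{ij}$ uniformly integrable. It remains to bound the upper limits when the targets are finite.

Let $H(X_i|X_j)<\infty$. Then $p_i\ge\delta$ almost surely on $D$. Apply (4) at both vertices to the bounded function $-f_{ij}\log(f_{ij}p_i)$ on $D\cap\{p_i\ge\delta\}$. A class $e$ has matched mass at most $P(e)+o(1)$. Together with (6), this gives
$$\sum_{u,v}\nu(u,v)\log(1/\hat p_{i|j})\le H(X_i|X_j)+O(\epsilon)+o(1).$$
Now
$$H(X_i'|X_j')=\mathrm E_Q\log\frac1{\hat p_{i|j}}+\mathrm E_Q\log\frac{Q(v)}{w_v}+\mathrm E_Q\log\frac{\nu(u,v)}{Q(u,v)}.$$
The first term is at most $c$ times the preceding sum. The second is at most $\log c$, and the third is at most $O(\epsilon)$ by Jensen's inequality.

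Let $I(X_i;X_j)<\infty$. Then $P(Z)=0$, so there are no matched pairs. Since the weights sum to at most $1$,
$$I(X_i';X_j')\le\mathrm E_Q\log\hat f_{ij}+\log c.$$
By (4), the positive part of $\log\hat f_{ij}$ has mean at most $c(\mathrm E\log^+f_{ij}+o(1))$. Fatou's lemma handles the negative part, because $\hat f_{ij}$ converges in law to $f_{ij}$. ∎

### B. Cycles

An *invariant random subgroup* is a random subgroup whose law is invariant under conjugation. We use two known results.

- Some finitely generated free group $\Gamma$ has an invariant random subgroup whose law is not a weak limit of laws of stabilizers of uniform points in finite $\Gamma$-sets [12], [13].
- Every invariant random subgroup of $\Gamma$ is the stabilizer of a random point in a measure-preserving action on a standard probability space [14].

Let $\omega$ be such a random point for the subgroup in the first result, embedded in $[0,1]$. By a diagonal argument, there is a ball $\mathcal W$ of positive radius about $1\in\Gamma$ with the following property.

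$(\ast)$ *The law of $\mathrm{Stab}(\omega)\cap\mathcal W$ is not a limit of the corresponding laws for finite $\Gamma$-sets.*

Let $1,2,\dots,k$ be a cycle of $G$, where $k\ge3$. Take $S=(S_1,S_2)$ uniform on $\mathcal W^2$ and independent of $\omega$, and put $S_3=S_2S_1$. Define
$$X_1=\omega,\qquad X_2=S_1\omega,\qquad X_3=\dots=X_m=S_3\omega.$$
Each $X_i$ is independent of $S$, and $(S,X_i)$ determines the whole tuple.

Let $\Sigma'$ be $\Sigma_G$ without the coordinates $p_i$ and $f_{ij}$. The laws of $\Sigma'$ for countable sources form a convex set, since a time-sharing variable can be appended to every $X_i$. By the Hahn–Banach theorem, it suffices to show that our law is outside the closure of this set. Suppose instead that it is the limit for a sequence of countable sources. Below, $(S,X_1,\dots,X_m)$ and $o(1)$ refer to that sequence.

*Step 1: Approximate maps.* Each $\pi_i$ tends to the uniform law in probability. Writing $\mu_i=P_{X_i}$, we get $\|P_{X_i|S=s}-\mu_i\|=o(1)$ for every $s$. By Proposition V.1,
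$$P(X_2\mid X_1,S_1)=p_{2|1}\,\pi_{12}(S_1)/\pi_1(S_1)\to1$$
in probability, since this expression equals $1$ for the limiting source. The same holds for $P(X_3\mid X_2,S_2)$, for $P(X_1\mid X_k,S_3)$, and for $p_{i+1|i}$ with $3\le i<k$.

By Proposition V.4, there are maps $\alpha_a,\beta_b,\gamma_c$ such that, given any $S=(a,b)$,
$$X_2=\alpha_a(X_1),\qquad X_3=\beta_b(X_2),\qquad X_1=\gamma_{ba}(X_3)\tag{8}$$
with probability $1-o(1)$.

Put $\Lambda(x):=\{a\in\mathcal W:\alpha_a(x)=\alpha_1(x)\}$. The law of $(S_1,X_1,X_2)$ is within $o(1)$ of that of $(S_1',X_1,\alpha_{S_1'}(X_1))$, with $S_1'$ uniform and independent of $X_1$. Now condition on $S_1=1$. By Proposition V.2, the $S_1$-marginal of $\pi_{12}$ is close in probability to the uniform law on $\Lambda(X_1)$. For the limiting source, it is uniform on $\mathrm{Stab}(\omega)\cap\mathcal W$. Therefore
$$\Lambda(X_1)\to\mathrm{Stab}(\omega)\cap\mathcal W\quad\text{in law}.\tag{9}$$

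*Step 2: Bijections.* For $s=(a,b)$ and each triple $x=(x_1,x_2,x_3)$ satisfying (8), let
$$Q_s(x):=\min\{P(x\mid S=s),\ \mu_1(x_1),\ \mu_2(x_2),\ \mu_3(x_3)\}.$$
Each coordinate of such a triple determines the other two. Hence Step 1 shows that $Q_s$ has total mass $1-o(1)$.

For each source in the sequence, choose a sufficiently large integer $M$. Let $\Omega_i$ consist of the pairs $(x_i,y)$ with $y$ an integer and $1\le y\le M\mu_i(x_i)$. Pad $\Omega_i$ with $o(M)$ extra points so that it has $M$ points. For each $s$, the triples
$$\big((x_1,y),(x_2,y),(x_3,y)\big),\qquad1\le y\le MQ_s(x),$$
are pairwise disjoint, and there are $(1-o(1))M$ of them.

Define $\tilde\alpha_a:\Omega_1\to\Omega_2$ by $(x_1,y)\mapsto(\alpha_a(x_1),y)$ where this makes sense, and arbitrarily elsewhere. Define $\tilde\beta_b$ and $\tilde\gamma_c$ likewise. The disjoint triples show that each map is injective on a set of $(1-o(1))M$ points. So each becomes a bijection after $o(M)$ changes, and these changes affect only $o(M)$ triples. Writing $\approx$ for equality outside $o(M)$ points, we obtain
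$$\tilde\beta_b\tilde\alpha_a\approx\tilde\gamma_{ba}^{-1}\qquad(a,b\in\mathcal W).$$

*Step 3: A finite action.* If $a,b,ba\in\mathcal W$, it follows that $\tilde\beta_b\tilde\alpha_a\approx\tilde\beta_1\tilde\alpha_{ba}$. Taking $a=1$ gives $\tilde\beta_b\approx\tilde\beta_1\tilde\alpha_b\tilde\alpha_1^{-1}$. The permutations $\sigma_a:=\tilde\alpha_1^{-1}\tilde\alpha_a$ of $\Omega_1$ therefore satisfy
$$\sigma_b\sigma_a\approx\sigma_{ba}\qquad(a,b,ba\in\mathcal W).$$

Let each free generator $a$ of $\Gamma$ act on $\Omega_1$ by $\sigma_a$. By induction on word length, every $a\in\mathcal W$ then acts as $\sigma_a$ outside $o(M)$ points. So for all but $o(M)$ points $(x_1,y)$, the stabilizer meets $\mathcal W$ exactly in $\Lambda(x_1)$. The first coordinate of a uniform point of $\Omega_1$ has law within $o(1)$ of $\mu_1$. Together with (9), this contradicts $(\ast)$. ∎

## V. Facts Needed in the Proofs

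**Proposition V.1.** *Let $S'$ be a function of $S$. Almost surely,*
$$P_{X_i|X_jS'}(\{X_i\})=p_{i|j}\,\pi_{ij}(S')/\pi_j(S').$$
*Also, almost surely, $p_{i|j}=f_{ij}p_i$ where $f_{ij}<\infty$, and $p_i=p_j=0$ where $f_{ij}=\infty$. Here $X_i$ and $X_j$ may be tuples or constants.*

*Proof.* The law $P_{X_i|X_jS'}$ has density $\pi_{ij}(S')/\pi_j(S')$ with respect to $P_{X_i|X_j}$. Outside $Z=\{f_{ij}=\infty\}$, the law $P_{X_i|X_j}$ has density $f_{ij}$ with respect to $P_{X_i}$. Evaluate both on singletons.

The set $Z$ is null for $P_{X_i}P_{X_j}$, so its section at an atom of $X_i$ is $P_{X_j}$-null. There are only countably many atoms, and the same argument applies to $X_j$. ∎

**Proposition V.2.** *Let $Q$ be a probability measure and $\nu$ a measure on a countable set $\mathcal A\times\mathcal B$, with $\|Q-\nu\|\le\eta$. Then*
$$Q\{|\nu/Q-1|>\sqrt\eta\}\le\sqrt\eta,\qquad\sum_bQ(b)\,\|Q(\cdot|b)-\nu(\cdot|b)\|\le2\eta.$$
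*Undefined conditional laws may be chosen arbitrarily.*

*Proof.* The first bound is Markov's inequality. The second sum is at most $\|Q-\nu\|+\sum_b|\nu(b)-Q(b)|$. ∎

**Proposition V.3.** *Let $G$ be a forest on $[m]$, and let $\lambda_i(\tau,u)$ and $\nu_{ij}(\tau,u,v)$, $ij\in G$, be measures on finite sets. Suppose that the $\tau$-marginal of each $\lambda_i$ is within $\eta$ of a law $P_T$. Suppose also that the two marginals of each $\nu_{ij}$ are within $\eta$ of $\lambda_i$ and $\lambda_j$. For small $\eta$, there is a law $Q$ of $(T,X_1',\dots,X_m')$ whose corresponding marginals are within $O(\eta)$ of these measures and are at most $1+O(\eta)$ times them. The constants depend only on $m$.*

*Proof.* Draw $T\sim P_T$. Root each tree, and draw the letter at a root $i$ from $\lambda_i(\cdot|T)$. Draw the letter at a child $j$ of $i$ from $\nu_{ij}(\cdot|T,X_i')$. Appending the same kernel to two measures preserves their $\ell_1$ distance. By induction, all the marginals of the resulting law $Q_0$ are within $O(\eta)$ of their targets.

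Multiply $Q_0$ pointwise by the minimum of $1$ and all the ratios of a target to the corresponding marginal of $Q_0$. This removes mass $O(\eta)$ and puts every marginal below its target. Then normalize. ∎

**Proposition V.4.** *Let $\theta=P_{U|V}(\{U\})$, and let $e$ be the infimum of the error probability in guessing $U$ from $V$. Then $\mathrm E(1-\theta)\le2e$. If $U$ has a countable alphabet, then also $e\le\mathrm E(1-\theta)$.*

*Proof.* Given $V$, the mean of $\theta$ is the sum of the squared masses of the atoms of $P_{U|V}$. It lies between $\theta_*^2$ and $\theta_*$, where $\theta_*$ is the largest such mass. Moreover $1-e\le\mathrm E\theta_*$, with equality in the countable case. Apply Jensen's inequality. ∎

## VI. Conclusion

For spectrum inequalities built from pairs of standard Borel variables, finite alphabets determine the general case exactly when the pairs form a forest. Quantization preserves conditional self-informations for all sources exactly when the conditioning is acyclic. The example of Section III shows that uncountable alphabets can also permit operational performance that countable ones cannot approach.

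Two problems remain open here. One is a necessary and sufficient condition for transfer when an arbitrary family of higher-order terms is retained, where Corollary II.7 gives only a sufficient one. The other is a transfer principle for the existence of codes under cyclic conditioning.
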